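# Density Evolution for Random Networks of AI Agents: Validity for $o(n^{1/4})$ Rounds, and Order-Optimal Concentration under an Erasure Floor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aghazadeh and Pishro-Nik model a network of AI agents as a sparse random graph on which Boolean verifiers exchange certificates subject to erasures. Their density-evolution theorem predicts the fraction of unresolved subclaims after a fixed number $L$ of rounds, with a concentration constant that decays exponentially in $L$. We let $L$ grow with the number $n$ of subclaims.

For every fixed bounded-degree ensemble with abstention probabilities below one, we show that a deviation of any fixed size during the first $L$ rounds has probability at most $2\exp(-cn/L^4)$. Density evolution therefore holds for $o(n^{1/4})$ rounds, with no stability or nondegeneracy assumption on its fixed point. Both exponents are sharp.

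We then consider ensembles with an *erasure floor*: every role sometimes abstains, and no verifier is certain to deliver a certificate. For each such ensemble, the best concentration constant for the unresolved fraction has order $L^{-2\gamma}$, with an explicit rational $\gamma\in\{0\}\cup[1,2]$. For these ensembles we also determine exactly how fast $L$ may grow.

## I. Introduction

A team of AI agents usually works in rounds. Verifiers certify parts of a solution, these certificates enable other verifiers, and the process repeats. A reliability theory for such a team should say for how many rounds its predictions can be trusted.

Aghazadeh and Pishro-Nik [1] describe this process by message passing on a role-typed random factor graph. Their main theorem compares the unresolved fraction $P_{\rm bit}^{(L)}$ with a density-evolution (DE) prediction $P_L$:

$$
\mathbb P\{|P_{\rm bit}^{(L)}-P_L|>b_{n,L}+t\}\le 2e^{-a_Lnt^2}. \tag{1}
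$$

Here $b_{n,L}\to0$ for fixed $L$, and $a_L=1/(CD^{4L+7})$, where $D$ bounds the degrees. They also prove that the message erasure rates converge for fixed $L$. The bound is informative only for $L=O(\log n)$. Remarks 1 and 2 of [1] leave open both growing $L$ and the correct order of $a_L$.

### A. A toy example

Give all nodes degree three, let all checks be XOR, and make the channels perfect. With abstention probability $\epsilon^{\rm V}$ and verifier erasure probability $\epsilon^{\rm C}$, the DE map is

$$
\Phi(p)=\epsilon^{\rm V}\big(1-(1-\epsilon^{\rm C})(1-p)^2\big)^2 .
$$

At $(\epsilon^{\rm V},\epsilon^{\rm C})=(25/32,1/5)$,

$$
p-\Phi(p)=\tfrac1{32}(2p-1)^2\big(8-(3-2p)^2\big). \tag{2}
$$

The recursion stalls at the double root $1/2$. Lowering $\epsilon^{\rm V}$ by $\sigma$ opens a gap, which the recursion crosses in about $\sigma^{-1/2}$ rounds. A finite network has fluctuations $\sigma\approx n^{-1/2}$, so one expects that the prediction can fail after about $n^{1/4}$ rounds.

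With several roles, critical parts of the network can feed one another and amplify fluctuations. We show that this never causes failure on a shorter time scale.

### B. Main contributions

All results concern a fixed bounded-degree random ensemble with abstention probabilities below one.

**C1. A universal horizon (Theorem 1).** The unresolved fraction and all message erasure rates follow DE for $o(n^{1/4})$ rounds. They follow it for all rounds unless the DE residual jumps when the abstention probabilities are lowered.

**C2. The optimal constant (Theorem 2(b)).** Under an erasure floor, (1) holds with $b_{n,L}=0$ and $a_L=cL^{-2\gamma}\ge cL^{-4}$. This order is optimal for each such ensemble.

**C3. The exact horizon (Theorem 2(c)).** Under an erasure floor, we determine the sequences $L_n$ along which DE predicts the unresolved fraction. Applied to (2), this shows that C1 is sharp.

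### C. Organization of the paper

Section II discusses earlier work, and Sections III and IV give the tools and the model. Section V proves C1, and Section VI proves C2 and C3. Section VII records the limitations. Three longer arguments are in the appendices.

## II. Related Work

### A. Density evolution and exchange of limits

Erasure decoding on random graphs was analyzed by Luby et al. [2]. The fixed-round method behind (1) is that of Richardson and Urbanke [3]. Korada and Urbanke [4] exchange the size and iteration limits for several LDPC decoders. Cooley, Lee and Ravelomanana [5] control all rounds of Warning Propagation for more general rules and graphs than ours, assuming that the recursion contracts near its limit.

### B. Critical points

Janson and Luczak [6] find the size of the $k$-core under a condition analogous to the no-jump condition in C1. Appendix A is a two-sided, round-by-round version of their method of independent half-edge lifetimes.

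Amraoui et al. [7] study the $n^{-1/2}$ window at an LDPC threshold. Gao and Molloy [8] and Gao [9] count parallel stripping rounds near the $k$-core threshold. In particular, stripping takes $\Omega(n^{1/4-\varepsilon/2})$ rounds within $n^{-1/2+\varepsilon}$ of it. The exponent $1/4$ for a single quadratic bottleneck is thus already visible in their work.

Repeated square roots along chains of critical components are familiar from decomposable branching processes [10] and from polynomial systems with nonnegative coefficients [11], [12]. We borrow the componentwise approach and combine it with standard Lyapunov–Schmidt and normal-form reductions. Our maps can have negative coefficients and tangencies of higher order.

### C. What is new

We prove that $n^{1/4}$ is the worst case over all the Boolean-verifier ensembles of Section IV. Under an erasure floor, we also find the optimal order of $a_L$ and the exact horizon, allowing any arrangement of critical components. We know of no earlier result of either kind.

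## III. Notation and Preliminaries

Vector inequalities are coordinatewise, and $|\cdot|$ is the maximum norm. A scalar in a vector inequality stands for a constant vector. The spectral radius is $\rho$. Positive constants $c,C$ may depend on the ensemble and may change between occurrences, but never depend on $n$ or $L$. We write $\asymp$ for equality up to such constants.

We use three known facts.

- **(F1)** Given $O(n)$ i.i.d. vectors of fixed dimension, the numbers lying in the orthants $(-\infty,x]$ are simultaneously within $\delta n$ of their means, except with probability $Ce^{-cn\delta^2}$ [13].
- **(F2)** In the model below, fix a tolerance and a bounded function of a fixed-radius marked neighborhood. Its average over the variables is within that tolerance of its expectation on the computation tree, except with probability $Ce^{-cn}$ [1, Appendix B].
- **(F3)** A finite-type Galton–Watson process dies out almost surely if its mean matrix has $\rho\le1$ and it has no *final class*. This is a communicating set $K$ of types such that every individual with type in $K$ almost surely has exactly one child with type in $K$ [14, Theorem II.10.1].

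For $C\ge2$ we have $\min(1,Ce^{-x})\le2e^{-x\ln2/\ln C}$. Constant prefactors in probability bounds can therefore be replaced by $2$.

## IV. The Role-Typed Boolean-Verifier Model

### A. The ensemble

We recall the model of [1]. There are $n$ variables, with finitely many roles, and $\Theta(n)$ checks, with finitely many templates. A template specifies a check role, a Boolean function, and a variable role for each input. A socket type is a template together with an input position. Each variable has a degree vector listing its sockets of each type. Degrees are at most $D$. The sockets of each type are equally numerous on the two sides and are matched uniformly.

The ensemble fixes the limiting proportions of roles, degree vectors and templates, each template having positive proportion. The actual counts are within $O(\sqrt n)$ of their nominal values. Random counts are also allowed, provided deviations above $\delta n$ have probability at most $Ce^{-cn\delta^2}$.

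The following are drawn once, independently.

- A variable of role $r$ has value $1$ with probability $\beta_r\in(0,1)$.
- It abstains with probability $\epsilon_r^{\rm V}\in[0,1)$, and is otherwise observed.
- A check's output is erased with a role-dependent probability $\epsilon^{\rm C}$.
- Each edge has a forward gate and a return gate, open with probabilities depending on the ordered role pair. We attach both gates to the check socket.

The *class* of a socket or edge is its type together with its variable's value. Class $\mu$ has nominally $q_\mu n$ edges, where $q_\mu>0$. The *kind* of a variable consists of its role, degree vector, value and observation status. The kind of a check consists of its template, input values, erasure status and gates.

### B. Logical forcing

Let $S$ be a set of sockets of a check. Define $\operatorname{Sol}(S)$ as the set of input assignments that agree with the truth on the forward-open sockets of $S$, and that give the true output if the output is not erased. We say that $S$ *certifies* a socket $e$ if the return gate of $e$ is open and all assignments in $\operatorname{Sol}(S\setminus\{e\})$ agree at $e$. This property is increasing in $S$.

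In round $0$, the variable-to-check message on $e$ is resolved if its variable is observed. An edge is *certified in round $\ell$* if the set of resolved round-$\ell$ messages at its check certifies it. The message on $e$ is resolved in round $\ell+1$ if its variable is observed or has another edge certified in round $\ell$. This is the extrinsic decoder of [1]. By induction, resolved messages stay resolved.

Let $\mathcal R_{-1}$ be the set of observed variables, and let $\mathcal R_\ell$ also include those with an edge certified in round $\ell$. Put $P_{\rm bit}^{(\ell)}=1-|\mathcal R_\ell|/n$. Let $\hat p_{\ell,\mu}$ be the fraction of class-$\mu$ messages unresolved in round $\ell$, taken as zero if the class is empty.

**Lemma 1 (Redundant inputs).** *If $S\subseteq S'$ and $S$ certifies every socket of $S'\setminus S$, then $\operatorname{Sol}(S)=\operatorname{Sol}(S')$. Hence $S$ and $S'$ certify the same sockets outside $S'$.*

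*Proof.* The true assignment belongs to $\operatorname{Sol}(S)$. Every member of $\operatorname{Sol}(S)$ therefore already takes the true values on $S'\setminus S$. ∎

### C. The recursion

For a variable whose kind has the nominal law, let $D_\mu$ count its sockets of class $\mu$. Define

$$
\Psi(h)=\mathbb E\Big[\mathbf 1\{\text{it abstains}\}\prod_\mu h_\mu^{D_\mu}\Big],
\qquad f_\mu(h)=\frac{\partial_\mu\Psi(h)}{q_\mu}. \tag{3}
$$

At a check whose kind has the nominal law, put each socket of class $\nu$ into $S$ independently with probability $1-p_\nu$. Let $g_\mu(p)$ be the probability that a socket of class $\mu$ is not certified. The maps $f$ and $g$ are polynomial and nondecreasing on the unit cube. The DE recursion of [1] is

$$
h_{-1}=1,\qquad p_\ell=f(h_{\ell-1}),\qquad h_\ell=g(p_\ell),\qquad P_\ell=\Psi(h_\ell). \tag{4}
$$

These sequences decrease to limits $p_*,h_*,P_\infty$, and $p_*\le p_0<1$. Write $\Phi=f\circ g$ and $J=\Phi'(p_*)$.

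Multiplying all abstention probabilities by $s$ multiplies $f$ and $\Psi$ by $s$. We denote the resulting quantities by $p_\ell(s)$, $h_\ell(s)$ and $P_\ell(s)$. They are nondecreasing in $s$.

**Lemma 2 (Maximality).** *If $x$ lies in the unit cube and $\Phi^m(x)\ge x$ for some $m\ge1$, then $x\le p_*$. Moreover, $\rho(J)\le1$.*

*Proof.* Since $\Phi(1)\le p_0\le1$, the iterates $\Phi^j(1)$ decrease to $p_*$. Thus $x\le\Phi^{mj}(x)\le\Phi^{mj}(1)\to p_*$.

If $\rho(J)>1$, take an irreducible diagonal block with spectral radius above one, and extend its Perron vector $v$ by zeros. For small $\tau>0$ we have $\Phi(p_*+\tau v)\ge p_*+\tau v$, by linearization on the block and by monotonicity elsewhere. This contradicts the first claim. ∎

## V. Density Evolution over a Growing Number of Rounds

### A. Concentration

Put $\Delta_\ell=|P_{\rm bit}^{(\ell)}-P_\ell|+|\hat p_\ell-p_\ell|$.

**Theorem 1 (Universal horizon).** *Fix an ensemble as in Section IV and a tolerance $t>0$.*

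*(a) There is $c=c(t)>0$ such that, for all $n$ and all $L\ge1$,*

$$
\mathbb P\Big\{\max_{\ell\le L}\Delta_\ell>t\Big\}\le2\exp(-cn/L^4). \tag{5}
$$

*(b) If $P_\infty(s)\to P_\infty$ as $s\uparrow1$, then $\mathbb P\{\sup_\ell\Delta_\ell>t\}\le2e^{-cn}$ for some $c=c(t)>0$.*

By Lemma 2, $p_*(s)$ is the greatest fixed point of $s\Phi$ in the cube. So $P_\infty(s)$ is semialgebraic and has finitely many discontinuities [15]. Part (b) thus applies at all but finitely many scales $s$.

The proof has three ingredients. The first says that the entire decoding trajectory solves (4) approximately, with a one-step error that does not grow with the round.

**Proposition 1 (Tracking).** *The model can be coupled with vectors $\tilde p_\ell,\tilde h_\ell$ in the unit cube, with $\tilde h_{-1}=1$, so that the following holds. For each $\delta>0$ there is an event $\mathcal E_\delta$ of probability at least $1-Ce^{-cn\delta^2}$ on which, for all $\ell\ge0$ and all $\mu$,*

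$$
\begin{aligned}
\tilde h_{\ell-1,\mu}\,|\tilde p_{\ell,\mu}-f_\mu(\tilde h_{\ell-1})|&\le\delta,\\
\tilde p_{\ell,\mu}\,|\tilde h_{\ell,\mu}-g_\mu(\tilde p_\ell)|&\le\delta,\\
|P_{\rm bit}^{(\ell)}-\Psi(\tilde h_\ell)|&\le\delta .
\end{aligned} \tag{6}
$$

*The constants do not depend on the abstention probabilities.*

Appendix A gives the proof. The second ingredient, proved in Appendix B, passes from variables to extrinsic messages.

**Lemma 3 (Late messages).** *For every $t>0$ there is $C_t$ with the following property. For each sufficiently large fixed $\ell_0$, outside an event of probability exponentially small in $n$,*

$$
|\hat p_{\ell_0}-\hat p_\ell|\le t+C_t\big(P_{\rm bit}^{(\ell_0)}-P_{\rm bit}^{(\ell)}\big)
\qquad\text{for all }\ell\ge\ell_0 .
$$

### B. A barrier at the fixed point

The third ingredient shows that errors of size $\delta$ need at least order $\delta^{-1/2}$ rounds to carry the decoder far below the DE limit.

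**Lemma 4 (Barrier).** *On $\mathcal E_\delta$ the following hold.*

*(a) If $\delta L^2\le c$, then $P_{\rm bit}^{(L)}\ge P_\infty-C\delta$.*

*(b) If $0<s<1$ and $\delta\le c(s)$, then $P_{\rm bit}^{(\ell)}\ge P_\infty(s)-C(s)\delta$ for all $\ell$.*

*Proof.* Take $s=1$ in case (a). Write $p=p_*(s)$, $h=h_*(s)$ and $I=\{\mu:p_\mu h_\mu>0\}$. Define $\bar f,\bar g,\bar\Psi$ on $[0,1]^I$ by setting all other arguments to zero, and retain only the $I$-coordinates of $f$ and $g$.

*Step 1 (removing the other classes).* We claim that

$$
\bar\Psi(h_I)=P_\infty(s)/s,\qquad \bar f(h_I)=p_I/s,\qquad \bar g(p_I)=h_I . \tag{7}
$$

For $\nu\notin I$ we have $h_\nu\partial_\nu\Psi(h)=0$. The coefficients of $\Psi$ are nonnegative, so every monomial containing $h_\nu$ vanishes at $h$. Setting these arguments to zero changes neither $\Psi$ nor any $h_\mu\partial_\mu\Psi$. This gives the first two identities.

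For the third, sample $S$ as in the definition of $g(p)$. For $\nu\notin I$ we have $p_\nu g_\nu(p)=0$. Almost surely, then, every socket with class outside $I$ belongs to $S$ or is certified by it. By Lemma 1, adding all these sockets to $S$ does not change the set of sockets that are outside $S$ and uncertified. Hence $p_\mu\bar g_\mu(p_I)=p_\mu g_\mu(p)$ for $\mu\in I$, which proves (7).

If $I$ is empty, both claims follow from $P_{\rm bit}^{(\ell)}\ge\Psi(0)-\delta$. Assume from now on that it is not.

*Step 2 (comparison).* Let $\bar\Phi=\bar f\circ\bar g$. The point $p_I$ lies in the open cube, and for $z$ near it both $z$ and $\bar g(z)$ are bounded away from zero. If $\tilde p_{\ell,I}\ge z$, then (6) gives $\tilde h_{\ell,I}\ge\bar g(z)-C\delta$. For small $\delta$, a second use of (6) gives

$$
\tilde p_{\ell+1,I}\ge\bar\Phi(z)-C_0\delta,\qquad
P_{\rm bit}^{(\ell)}\ge\bar\Psi(\bar g(z))-C_0\delta, \tag{8}
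$$

with $C_0\ge1$. The first inequality holds unconditionally for $\ell=-1$, since $\tilde p_0\ge f(1)-\delta$.

In case (b), $\bar\Phi(p_I)=p_I/s\ge p_I+C_0\delta$. Induction with $z=p_I$ proves the claim.

*Step 3 (a moving barrier).* In case (a), put $\bar J=\bar\Phi'(p_I)$. Let $K$ be the union of its irreducible diagonal blocks with spectral radius at least one. Let $v$ be a Perron vector on each of these blocks and zero elsewhere, so that $\bar Jv\ge v$. Let $w$ be zero on $K$ and equal to $(\mathrm{Id}-\bar J_{K^c,K^c})^{-1}1$ elsewhere. Then $w-\bar Jw=1$ off $K$. After scaling $v$ up, we have $v+w-\bar Jw\ge1$ everywhere. Define

$$
z_\ell=p_I+2C_0\delta\big((L-\ell)v-w\big),\qquad -1\le\ell\le L .
$$

These points are within $O(\delta L)$ of $p_I$. When $\delta L^2\le c$, Taylor's formula gives

$$
\bar\Phi(z_\ell)-z_{\ell+1}\ge2C_0\delta-C\delta^2L^2\ge C_0\delta .
$$

By (8) and induction, $\tilde p_{L,I}\ge z_L=p_I-2C_0\delta w$. Now (7) and (8) give (a). ∎

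*Proof of Theorem 1.* Choose $\zeta>0$ with $(3C_{t/2}+4)\zeta\le t/2$. Fix $\ell_0$ large enough for Lemma 3 with tolerance $t/2$, and such that $P_{\ell_0}-P_\infty\le\zeta$ and $|p_{\ell_0}-p_*|\le\zeta$. By (F2), $\Delta_\ell\le\zeta$ for all $\ell\le\ell_0$, except with probability $Ce^{-cn}$.

Lemma 4(a), with $\delta=c(\zeta)/L^2$, gives $P_{\rm bit}^{(L)}\ge P_\infty-\zeta$ except with probability $Ce^{-cn/L^4}$. By monotonicity,

$$
P_\infty-\zeta\le P_{\rm bit}^{(\ell)}\le P_\infty+2\zeta\qquad(\ell_0\le\ell\le L).
$$

Lemma 3 now gives $\Delta_\ell\le t/2+(3C_{t/2}+4)\zeta\le t$. This proves (a).

For (b), choose $s<1$ with $P_\infty(s)\ge P_\infty-\zeta/2$. Repeat the argument using Lemma 4(b) with a fixed small $\delta$. ∎

## VI. The Optimal Concentration Constant

### A. Critical blocks and their exponents

**Definition 1 (Erasure floor).** An ensemble has an *erasure floor* if $\epsilon_r^{\rm V}>0$ for every role and $g_\mu(0)>0$ for every class.

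The second condition holds whenever all verifiers, or all return channels, are noisy. It also holds for AND checks of arity at least two, even without such noise. We assume an erasure floor throughout this section.

The point $p_*$ then lies in the open cube. Each $\partial_\nu g_\mu$ is an expected number of pivotal sockets. It is therefore a nonnegative combination of products of coordinates $p_\kappa$ and $1-p_\kappa$, and is either identically zero or positive at $p_*$. Since $f$ has nonnegative coefficients, the same is true of each $\partial_\nu\Phi_\mu$.

Let $m\ge1$ be least such that $J^m$ and $J^{2m}$ have the same zero pattern. It exists because there are finitely many patterns. Define

$$
A(\xi)=\Phi^m(p_*+\xi)-p_* ,
$$

and draw an arc $\nu\to\mu$ when $(J^m)_{\mu\nu}>0$. This relation is transitive, and $A_\mu$ depends only on the coordinates with an arc into $\mu$.

A *block* $B$ is a strongly connected component of this digraph. Its submatrix $J_B$ of $J^m$ is either entrywise positive or a single zero. The block is *critical* if $\rho(J_B)=1$. All other blocks have $\rho(J_B)<1$, by Lemma 2. For distinct critical blocks, write $B'\prec B$ if there is an arc from $B'$ to $B$.

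Let $A_B(y)$ denote the $B$-coordinates of $A$ at the vector equal to $y$ on $B$ and zero elsewhere.

**Lemma 5 (Order of a critical block).** *Let $u,v>0$ be left and right Perron vectors of a critical block, with $u\cdot v=1$. Near zero there is a unique analytic curve $y(\tau)=\tau v+O(\tau^2)$ with $u\cdot y(\tau)=\tau$ and*

$$
A_B(y(\tau))=y(\tau)-\psi(\tau)v . \tag{9}
$$

*Moreover, $\psi(\tau)=a\tau^{k_B}+O(\tau^{k_B+1})$ for some $a>0$ and some integer $k_B\ge2$.*

*Proof.* The map $\mathrm{Id}-J_B$ is invertible on $u^\perp$. The implicit function theorem gives the curve, with $\psi$ analytic and $\psi(\tau)=O(\tau^2)$. For small $\tau>0$ we have $y(\tau)>0$. If $\psi(\tau)\le0$, the extension $\xi$ of $y(\tau)$ by zeros would satisfy $A(\xi)\ge\xi$, contradicting Lemma 2. So $\psi$ is positive just to the right of zero. ∎

We attach three numbers to each critical block. If there is no $B'\prec B$, set $(M_B,N_B,R_B)=(k_B,\,k_B-1,\,1)$. Otherwise set

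$$
M_B=k_B\max_{B'\prec B}M_{B'},\qquad
N_B=k_B\max_{B'\prec B}N_{B'},\qquad
R_B=\frac{k_B-1}{N_B}+\max_{B'\prec B}R_{B'} . \tag{10}
$$

With empty maxima equal to zero, define

$$
R=\max_BR_B,\qquad \gamma_0=\max_{B:\,k_B\text{ even}}\frac{M_B}{N_B},\qquad \gamma=\max(R,\gamma_0). \tag{11}
$$

Induction in (10) gives $M_B\le2N_B$ and $1\le R_B\le2-1/N_B$. Hence $\gamma=0$ if $\rho(J)<1$, and $1\le\gamma\le2$ if $\rho(J)=1$.

### B. Main theorem

Fix $\sigma_0\in(0,1/2]$ with $(1+\sigma_0)\max_r\epsilon_r^{\rm V}<1$.

**Theorem 2 (Optimal concentration).** *Fix an ensemble as in Section IV with an erasure floor.*

*(a) For $0<\sigma\le\sigma_0$, with probability at least $1-2e^{-cn\sigma^2}$,*

$$
P_\ell(1-\sigma)\le P_{\rm bit}^{(\ell)}\le P_\ell(1+\sigma)\qquad\text{for all }\ell\ge0 .
$$

*(b) For all $n$, all $L\ge1$ and all $t>0$,*

$$
\mathbb P\Big\{\max_{\ell\le L}|P_{\rm bit}^{(\ell)}-P_\ell|>t\Big\}\le2\exp\big(-cnt^2/L^{2\gamma}\big).
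$$

*Conversely, if (1) holds for all $t>0$ and all large $n$, with any offset $b_{n,L}\to0$, then $a_L\le CL^{-2\gamma}$.*

*(c) For fixed $t>0$, the probability in (b) is at most $2\exp(-c(t)n/L^{2\gamma_0})$. If $\gamma_0>0$, there is $t_0>0$ such that, for all sufficiently large $n$ and $L$,*

$$
\mathbb P\{P_{\rm bit}^{(L)}\le P_L-t_0\}\ge c\exp\big(-Cn/L^{2\gamma_0}\big).
$$

*In words.* The best constant in (1) has order $L^{-2\gamma}$. If no critical block has even order, DE predicts the unresolved fraction in all rounds. Otherwise $P_{\rm bit}^{(L_n)}-P_{L_n}\to0$ in probability if and only if $L_n=o(n^{1/(2\gamma_0)})$.

The proof uses the following deterministic result, proved in Appendix C. Put $M=\max(1,\max_BM_B)$.

**Proposition 2 (Response of the recursion).** *Under an erasure floor:*

*(a) If $|\sigma|\le cL^{-\gamma_0}$, then $\max_{\ell\le L}|P_\ell(1+\sigma)-P_\ell|\le C\min\big(|\sigma|L^R,|\sigma|^{1/M}\big)$.*

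*(b) $P_L'(1)\ge cL^R$ for all $L\ge1$.*

*(c) If $\gamma_0>0$, there are $\Lambda,t_0>0$ such that $P_L(1-\Lambda L^{-\gamma_0})\le P_L-t_0$ for all large $L$.*

*Proof of Theorem 2.* (a) Choose $\kappa_1,\kappa_2>0$ so that $g\ge2\kappa_1$, and so that $f(h)\ge2\kappa_2$ and $\Psi(h)\ge2\kappa_2$ for $h\ge\kappa_1$. For $\delta\le\kappa_1\kappa_2$, induction in (6) gives $\tilde h_\ell\ge\kappa_1$ and $\tilde p_\ell\ge\kappa_2$ on $\mathcal E_\delta$.

Consequently $\tilde p_0$, $\tilde p_{\ell+1}$ and $P_{\rm bit}^{(\ell)}$ are within factors $1\pm C\delta$ of $f(1)$, $\Phi(\tilde p_\ell)$ and $\Psi(g(\tilde p_\ell))$, respectively. Take $\delta=c\sigma$. Monotonicity gives $p_\ell(1-\sigma)\le\tilde p_\ell\le p_\ell(1+\sigma)$, and (a) follows. The constants are uniform if the ensemble is first rescaled by some $s\in[1/2,1]$.

*Upper bounds in (b) and (c).* We may assume $t\le1$. Combine (a) with Proposition 2(a), taking $\sigma=ctL^{-\gamma}$ for (b) and $\sigma=c(t)L^{-\gamma_0}$ for (c).

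*Converse bounds.* Let $\mathbb P_s$ be the law at scale $s$. It differs from $\mathbb P$ only in the $n$ abstention indicators. For $s=1+\sigma$, the likelihood ratio of each indicator has second moment $1+\sigma^2\epsilon_r^{\rm V}/(1-\epsilon_r^{\rm V})$. By Cauchy–Schwarz, every event $E$ satisfies

$$
\mathbb P(E)\ge\mathbb P_{1+\sigma}(E)^2e^{-Cn\sigma^2}. \tag{12}
$$

Fix $L$ and $\sigma$, and put $d=|P_L(1+\sigma)-P_L|$. By (F2), the event $|P_{\rm bit}^{(L)}-P_L|>b_{n,L}+d/2$ has $\mathbb P_{1+\sigma}$-probability tending to one when $d>0$. Comparing (1) with (12) gives $a_Ld^2\le C\sigma^2$. Letting $\sigma\to0$ and using Proposition 2(b) yields $a_L\le CL^{-2R}$. If $\gamma_0>0$, Proposition 2(c) also yields $a_L\le CL^{-2\gamma_0}$ for large $L$. This proves (b).

For (c), take $\sigma=\max(2\Lambda L^{-\gamma_0},C_1n^{-1/2})$ with $C_1$ large. Apply (a) at scale $1-\sigma$ with slack $\sigma/2$. With $\mathbb P_{1-\sigma}$-probability at least $1/2$,

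$$
P_{\rm bit}^{(L)}\le P_L(1-\sigma/2)\le P_L-t_0 .
$$

Inequality (12) completes the proof. ∎

### C. XOR and AND specializations

Realize the example of Section I-A with one XOR template of arity three, giving each variable one socket of each type. The matrix $J$ is positive and constant vectors are invariant under $\Phi$. The curve (9) is therefore the diagonal, and $k_B$ is the multiplicity of the scalar root.

At the parameters of (2), $k_B=2$ and $\gamma=\gamma_0=2$. The optimal constant has order $L^{-4}$, and DE is valid exactly for $L_n=o(n^{1/4})$. In particular, the power $L^4$ in (5) cannot be lowered.

At $(\epsilon^{\rm V},\epsilon^{\rm C})=(3/4,1/4)$ we have $p-\Phi(p)=(3p-1)^3(3-p)/64$. Here $k_B=3$, $\gamma=1$ and $\gamma_0=0$. The optimal constant has order $L^{-2}$, and DE is valid for all rounds although $\rho(J)=1$.

For AND checks of arity at least two, the value-$1$ coordinates of $\Phi$ are constant, and the value-$0$ coordinates depend only on value-$1$ coordinates [1, Proposition 1]. Thus $J^2=0$. With positive abstention probabilities, (1) holds with $a_L$ independent of $L$.

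## VII. Outlook and Conclusion

For each ensemble of Section IV, the fixed-round theorem of [1] extends to $o(n^{1/4})$ rounds. Under an erasure floor, the critical blocks determine both the optimal concentration constant and the exact horizon.

Three limitations remain. Our constants are not uniform as an ensemble approaches a critical one. Without an erasure floor, as for noiseless parity checks, Theorem 1 applies but we do not determine the optimal $a_L$. Finally, the proofs use the random matching, so they do not extend the deterministic-graph theorem of [1].

## Appendix A. Proof of Proposition 1

We may assume $\delta\ge n^{-1/2}$. It suffices to prove (6) with errors $O(\delta)$.

*Step 1 (kinds).* Changing one value or erasure indicator, or switching two edges of the same type, changes $O(1)$ kinds. A given check has distinct neighbors with probability $1-O(1/n)$, and its input values are then independent. Azuma's inequality, applied as in [1, Appendix B], puts all kind counts within $O(\delta n)$ of their nominal values, except with probability $Ce^{-cn\delta^2}$.

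Condition on such kinds. The matching is now uniform within each class, independently across classes.

*Step 2 (exploration).* We expose edges in stages $\ell=0,1,\dots$, each with two steps.

- **V-step.** Expose the partners of all unexposed sockets of variables in $\mathcal R_{\ell-1}$. Call these partners *hit*.
- **C-step.** Expose the partners of all unexposed check sockets that are certified by the sockets hit so far at their check.

We claim, by induction, that the C-step reaches exactly the variables of $\mathcal R_\ell\setminus\mathcal R_{\ell-1}$. After the V-step, fix a check. Let $H$ be its hit sockets, $T$ its exposed sockets, and $S$ its sockets with resolved round-$\ell$ messages. Then $T$ consists of the sockets whose variables lie in $\mathcal R_{\ell-1}$, and $H,S\subseteq T$.

Each socket of $T\setminus H$ was exposed in an earlier C-step, so $H$ certifies it. Each socket of $T\setminus S$ is the only edge through which its variable has been resolved, so $S$ certifies it. By Lemma 1, $H$ and $S$ certify the same sockets outside $T$. This proves the claim.

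*Step 3 (labels).* Give all sockets independent uniform labels in $(0,1)$. In each step, process the pending sockets in a fixed order. Match each to the unexposed socket of its class on the other side that has the largest label.

Let $\tilde p_\mu$ and $\tilde h_\mu$ be the latest labels so chosen on the check side and the variable side, respectively. Both are initially $1$. Given the past, the unexposed labels are independent and uniform below these levels. Every partner is therefore uniform, and the matching has the correct law. Let $\tilde p_\ell,\tilde h_\ell$ be the levels after stage $\ell$.

Let $W_\mu$ be the number of unexposed class-$\mu$ sockets on either side, initially $n_\mu$. Each exposure in this class multiplies $\tilde p_\mu\tilde h_\mu$ by a fresh factor distributed as the maximum of $W_\mu$ uniforms, and lowers $W_\mu$ by one. The successive products thus have the law of an initial segment of the decreasing order statistics of $n_\mu$ uniforms. By (F1), except with probability $Ce^{-cn\delta^2}$,

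$$
W_\mu/n=q_\mu\tilde p_\mu\tilde h_\mu+O(\delta)\qquad\text{at all times}. \tag{13}
$$

*Step 4 (counting).* A variable is outside $\mathcal R_\ell$ exactly when it abstains and all its labels are below the levels $\tilde h_\ell$. Its sockets are those left unexposed by the next V-step.

At a check, let $S'$ be the sockets with labels at least the levels $\tilde p_\ell$. Then $H\subseteq S'\subseteq T$. Every socket of $T\setminus S'$ is certified by $S'$, and outside $T$ the sets $H$ and $S'$ certify the same sockets. So a check socket is unexposed after the C-step exactly when it is outside $S'$ and is not certified by $S'$.

For each kind, these conditions are finite Boolean combinations of orthant conditions on the node's labels. Fact (F1) applies simultaneously to all levels, and hence to the random ones. Except with probability $Ce^{-cn\delta^2}$, we obtain $P_{\rm bit}^{(\ell)}=\Psi(\tilde h_\ell)+O(\delta)$ and

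$$
\frac{W_\mu}{n}=
\begin{cases}
q_\mu\tilde h_{\ell-1,\mu}f_\mu(\tilde h_{\ell-1})+O(\delta)&\text{after V-step }\ell,\\
q_\mu\tilde p_{\ell,\mu}\,g_\mu(\tilde p_\ell)+O(\delta)&\text{after C-step }\ell,
\end{cases}
$$

for all $\ell$. Comparing with (13) gives (6). ∎

## Appendix B. Proof of Lemma 3

Fix $\ell>\ell_0$. An edge is *late* if its message is unresolved in round $\ell_0$ and resolved in round $\ell$. A variable is *unsettled* if it lies in $\mathcal R_\ell\setminus\mathcal R_{\ell_0}$, or if one of its messages changes between rounds $\ell_0$ and $\ell_0+1$. If a settled variable has a late edge, then the variable abstains and that edge is its only edge certified in round $\ell_0$.

*Step 1 (children).* Let $e$ be an edge at a variable $i$. Let $e'\ne e$ join $i$ to a check, and let $e''\ne e'$ be an edge at that check. Let $S$ be the sockets of the check, other than $e'$, with resolved round-$\ell_0$ messages. Call $e''$ a *child* of $e$ if:

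1. $i$ abstains and has no edge other than $e$ certified in round $\ell_0$;
2. $e''\notin S$;
3. $S\cup\{e'\}$ certifies $e''$, but $S$ does not.

Suppose that $e$ is late and all variables within distance two of $i$ are settled. Then condition 1 holds. Some $e'\ne e$ is certified in round $\ell$ but not in round $\ell_0$. Define $S'$ like $S$, using round $\ell$. Each edge of $S'\setminus S$ is late, so it is certified in round $\ell_0$, and hence by $S\cup\{e'\}$. If $S$ certified all these edges, Lemma 1 would imply that $S$ certifies $e'$. Thus $e$ has a late child.

Consequently, for every $d$, each late edge either lies within distance $2d+2$ of an unsettled variable or has a descendant in generation $d$.

*Step 2 (the tree limit).* On the computation tree hanging from $e$, the child relation uses only messages directed toward $e$. These converge as $\ell_0\to\infty$. In the limit, condition 1 says that $e$ is unresolved. The descendants of an unresolved edge then form a Galton–Watson process with types $\{\mu:p_{*,\mu}>0\}$.

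Let $\mathsf M$ be its mean matrix, and evaluate all derivatives at $(p_*,h_*)$. We drop the requirement that $e'$ is uncertified. The expected number of choices of $e'$ of class $\kappa$ is then $\partial_\kappa f_\mu$, which equals $(q_\kappa/q_\mu)\partial_\mu f_\kappa$ by (3). Counting ordered pairs of sockets at a check shows that such an $e'$ is pivotal for $(q_\nu/q_\kappa)\partial_\kappa g_\nu$ sockets of class $\nu$ on average. Each is unresolved with probability $p_{*,\nu}$, independently of this pivotality. Therefore

$$
\mathsf M_{\mu\nu}\le\frac{q_\nu p_{*,\nu}}{q_\mu p_{*,\mu}}\,(g'f')_{\nu\mu}.
$$

It follows that $\rho(\mathsf M)\le\rho(g'f')=\rho(J)\le1$.

*Step 3 (no final class).* Suppose that $K$ is a final class and $e$ has class $\mu\in K$. Fix kinds of positive probability for $i$ and its other checks, such that $e$ can be unresolved. Consider the pattern in which every next-level message of class $\nu$ with $p_{*,\nu}>0$ is unresolved. Under this pattern $e$ is unresolved, so it has exactly one child $e^*$ with class in $K$.

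Now resolve the message on $e^*$. The new pattern also has positive probability, since $p_*<1$. By Lemma 1, adding $e^*$ to $S\cup\{e'\}$ certifies nothing new outside the enlarged set. Hence no new child appears, and $e$ has no child in $K$. Since $K$ is final, $e$ must now be resolved. By monotonicity, $e$ is resolved whenever $e^*$ is.

The choice of $e^*$ depends only on the kinds, and $i$ must abstain. Averaging over kinds gives

$$
p_{*,\mu}\le\big(\max_r\epsilon_r^{\rm V}\big)\max_{\nu\in K}p_{*,\nu}\qquad(\mu\in K).
$$

This is impossible for a maximizing $\mu$. By (F3), the process dies out.

*Step 4 (conclusion).* Given $\zeta>0$, choose $d$ so that the limiting process reaches generation $d$ with probability below $\zeta$. This event depends on finitely many messages, so the same bound holds on the tree for all large $\ell_0$. By (F2), with exponentially high probability at most $C\zeta n$ edges have a descendant in generation $d$. Step 1 then bounds the number of late edges, for every $\ell$, by

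$$
C\zeta n+C_dn\Big(|\hat p_{\ell_0}-\hat p_{\ell_0+1}|+P_{\rm bit}^{(\ell_0)}-P_{\rm bit}^{(\ell)}\Big).
$$

For large fixed $\ell_0$, (F2) also gives $C_d|\hat p_{\ell_0}-\hat p_{\ell_0+1}|\le\zeta$ and $n_\mu\ge q_\mu n/2$. Taking $\zeta$ small proves the lemma. ∎

## Appendix C. Proof of Proposition 2

Put $\delta=|\sigma|$, $\xi_j=p_{mj}-p_*$ and $\hat\xi_j=p_{mj}(1+\sigma)-p_*$. Both sequences are nonincreasing, and

$$
\xi_{j+1}=A(\xi_j),\qquad \hat\xi_{j+1}=A(\hat\xi_j)+O(\delta),\qquad \hat\xi_0=\xi_0+O(\delta).
$$

For $\sigma<0$ we also have $\hat\xi_j\le\xi_j$ and $\hat\xi_{j+1}\le A(\hat\xi_j)-c\delta$, because $\Phi$ is bounded below.

For a block $B$, write $y$ for its coordinates and $z$ for the outside coordinates with an arc into $B$. The update of the block is a function $A_B(y,z)$, with $A_B(y,0)=A_B(y)$. If $B$ is critical, transitivity makes all its partial derivatives positive near the origin.

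### A. A normal form

Fix a critical block and write $k=k_B$. We construct a polynomial $\chi(y)=u\cdot y+O(|y|^2)$ such that

$$
\chi(A_B(y))=\chi(y)-a\chi(y)^k+O(|y|^{k+1}).
$$

Start with $\chi=u\cdot y$, and suppose that $\chi\circ A_B-\chi$ has no terms of degree below $i$, where $2\le i\le k$. On homogeneous polynomials of degree $i$, the eigenvalues of $Q\mapsto Q\circ J_B$ are products of $i$ eigenvalues of $J_B$. So $1$ is algebraically simple, with eigenvector $(u\cdot y)^i$. Adding a homogeneous polynomial to $\chi$ therefore reduces the degree-$i$ term to $c_i(u\cdot y)^i$.

Along the curve (9), $\chi\circ A_B-\chi=-a\tau^k+O(\tau^{k+1})$. Hence $c_i=0$ for $i<k$ and $c_k=-a$, which completes the construction.

In the analytic coordinates $\lambda=\chi(y)$ and $w=y-(u\cdot y)v$, the update becomes

$$
\begin{aligned}
\lambda^+&=\lambda-a\lambda^k+Q(\lambda,w)+z\cdot b(\lambda,w,z),\\
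w^+&=J_Bw+O(\lambda^2+|w|^2+|z|).
\end{aligned} \tag{14}
$$

All remainders are analytic, $Q$ has no terms of degree below $k+1$, and $b(0)>0$. Choose a norm $\|\cdot\|$ on $u^\perp$ in which $J_B$ contracts by a factor $\vartheta<1$.

### B. The unperturbed orbit

For a critical block and large $j$, we claim that

$$
|y_j|\asymp\lambda_j\asymp j^{-1/N_B},\qquad |z_j|\le C\lambda_j^k,\qquad
\lambda_j-\tfrac54a\lambda_j^k\le\lambda_{j+1}\le\lambda_j . \tag{15}
$$

Since $1>p_*$ and $J_B>0$, every iterate $\Phi^{mj}(1)$ exceeds $p_*$ on $B$. As $p_{mj}\ge\Phi^{m(j+1)}(1)$, we get $y_j>0$. Near zero, $\chi$ has positive partial derivatives. So $\lambda_j\asymp|y_j|$ and $\lambda_j$ is eventually nonincreasing. Together with $z_j\ge0$, equation (14) now gives the last two assertions.

It remains to find the rate, which we do by induction along the arcs. The last assertion gives $\lambda_{j+1}^{1-k}\le\lambda_j^{1-k}+C$, so $\lambda_j\ge cj^{-1/(k-1)}$. Also $\lambda_j^k\ge c|z_j|\ge c'j^{-1/N_{B'}}$ for every $B'\prec B$. Hence $\lambda_j\ge cj^{-1/N_B}$.

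For the upper bound, note that a noncritical block contracts near zero in a suitable norm. It therefore inherits every polynomial decay bound satisfied by its inputs. By induction, $|z_j|\le Cj^{-k/N_B}$, and so

$$
\lambda_{j+1}\le\lambda_j-\tfrac a2\lambda_j^k+Cj^{-k/N_B}.
$$

If $\lambda_j^k\le(4C/a)(j/2)^{-k/N_B}$, we are done. Otherwise $\lambda_{i+1}\le\lambda_i-\frac a4\lambda_i^k$ for all $i\in[j/2,j]$. Then $\lambda_j^{1-k}\ge cj$, which suffices because $N_B\ge k-1$.

### C. Proof of part (a)

*One block.* Suppose that $F\ge\delta$ is sufficiently small and $|\hat z_j-z_j|\le F$ for $j\le L$. Put $E=\max_{j\le L}|\hat y_j-y_j|$. Up to any fixed time $j_0$, the error is $O(F)$. For a noncritical block, contraction after a large $j_0$ gives $E\le CF$. For a critical block we claim that

$$
E\le C\min\big(FL^{(k-1)/N_B},\,F^{1/k}\big),
\quad\text{provided }k\text{ is odd or }F\le cL^{-k/N_B}. \tag{16}
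$$

Take $j_1\in[j_0,L]$ such that $\kappa=F/\lambda_{j_1}^k$ is at most a small constant $\kappa_0$. We show by induction on $j\in[j_0,j_1]$ that

$$
|\hat\lambda_j-\lambda_j|\le C_2\kappa\lambda_j,\qquad \|\hat w_j-w_j\|\le C_2\kappa\lambda_j .
$$

We choose $j_0$ large, then $C_2$ large, then $\kappa_0$ so that $C_2\kappa_0$ is small. The choice of $C_2$ covers $j=j_0$. Since $F\le\kappa\lambda_j^k$, the mean value theorem in (14) gives

$$
\begin{aligned}
|\hat\lambda_{j+1}-\lambda_{j+1}|&\le C_2\kappa\lambda_j\big(1-(k-\tfrac14)a\lambda_j^{k-1}+C\lambda_j^k\big)+C\kappa\lambda_j^k,\\
\|\hat w_{j+1}-w_{j+1}\|&\le C_2\kappa\lambda_j(\vartheta+C\lambda_j)+C\kappa\lambda_j^k,
\end{aligned}
$$

with $C$ independent of $C_2$. By (15), both right sides are at most $C_2\kappa\lambda_{j+1}$, because $k-\frac14>\frac54$ and $\vartheta<1$. This closes the induction.

The error at time $j_1$ is thus at most $CF/\lambda_{j_1}^{k-1}$, which obeys both bounds in (16). If $F\le cL^{-k/N_B}$, this covers all times up to $L$.

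Otherwise $k$ is odd. Suppose that the last admissible $j_1$ is less than $L$. Then $\lambda_{j_1}\asymp F^{1/k}$, and by monotonicity both orbits are at most $CF^{1/k}$ after time $j_1$. For a lower bound, $\hat z_j\ge-F$ gives $\hat y_{j+1}\ge A_B(\hat y_j)-CFv$. Take $\tau=-C_3F^{1/k}$ with $C_3$ large. Since $k$ is odd, $-\psi(\tau)\ge CF$. By (9), the inequality $\hat y_j\ge y(\tau)$ persists from time $0$ to time $L$. Hence $E\le CF^{1/k}$. In this case also $F^{1/k}\le CFL^{(k-1)/N_B}$, so (16) holds.

*All blocks.* Let $\delta\le cL^{-\gamma_0}$ and proceed along the arcs. At a critical block, the induction hypothesis and (10) allow an input bound

$$
F\le C\min\big(\delta L^{R_B-(k_B-1)/N_B},\ \delta^{k_B/M_B}\big).
$$

If $k_B$ is even, then $\gamma_0\ge M_B/N_B$, so the proviso in (16) holds for small $c$. In either case $E\le C\min(\delta L^{R_B},\delta^{1/M_B})$, which continues the induction. The Lipschitz property of $f$, $g$ and $\Psi$ transfers these bounds to all rounds and to $P_\ell$. ∎

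### D. Proof of part (b)

Under an erasure floor, $\Psi$ and its partial derivatives are bounded below on $\{h\ge g(0)\}$. For $s\in[1/2,1]$, therefore,

$$
P_\ell-P_\ell(s)\ge c\big(1-s+|h_\ell-h_\ell(s)|\big)\ge c'|p_{\ell+1}-p_{\ell+1}(s)| . \tag{17}
$$

Write $\dot p_\ell$ for the derivative at $s=1$. Then $\dot p_0=p_0$ and $\dot p_{\ell+1}=\Phi'(p_\ell)\dot p_\ell+p_{\ell+1}$. In particular $\dot p_\ell\ge p_*$ and $|\dot p_{\ell+1}|\le C|\dot p_\ell|$. By (17), it suffices to show that $|\dot y_j|\ge cj^{R_B}$ on each critical block, where $\dot y_j$ is the restriction of $\dot p_{mj}$.

Put $H_j=\nabla\chi(y_j)\cdot\dot y_j\asymp|\dot y_j|$ and $\beta=(k-1)/N_B\le1$. Differentiating (14), using (15) and the induction hypothesis for the blocks $B'\prec B$, we get for large $j$

$$
H_{j+1}\ge(1-C\lambda_j^{k-1})H_j+c(1+|\dot z_j|)\ge(1-Cj^{-\beta})H_j+cj^{R_B-\beta}.
$$

Since $(j+1)^{R_B}-j^{R_B}\le Cj^{R_B-\beta}$, induction on $j$ gives $H_j\ge c'j^{R_B}$ for a small $c'>0$. ∎

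### E. Proof of part (c)

Choose a block $B$ of even order with $M_B/N_B=\gamma_0$. Choose a chain $B_1\prec\dots\prec B_d=B$ whose orders satisfy $k_1\cdots k_d=M_B$. Let $\sigma=-\delta$, where $\delta=\Lambda L^{-\gamma_0}$. We take $\Lambda$ large and then $L$ large.

Put $\delta_0=\delta$ and $\delta_i=\delta_{i-1}^{1/k_i}$. Since $N_B\ge k_{i+1}\cdots k_dN_{B_i}$,

$$
\delta_i\ge\Lambda^{1/M_B}L^{-1/N_{B_i}} . \tag{18}
$$

We show by induction on $i$ that, after $O(L)$ steps, $\hat\xi_j\le-c\delta_i$ on $B_i$, with $c$ independent of $\Lambda$.

Consider $B_i$ and write $k=k_i$. For $j\ge L$, (15) and (18) give $\hat z_j\le z_j\le C\Lambda^{-1/M_B}\delta_{i-1}$. If $i>1$, the inputs from $B_{i-1}$ are at most $-c\delta_{i-1}$ after $O(L)$ steps. If $i=1$, the update itself contains the term $-c\delta_0$. For large $\Lambda$, the negative contribution dominates in every coordinate.

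Fix a small $\tau_0>0$ with $v/2\le y'(\tau)\le2v$ for $|\tau|\le2\tau_0$. By monotonicity and (9), for $|\tau|\le\tau_0$,

$$
\hat y_j\le y(\tau)\quad\Longrightarrow\quad \hat y_{j+1}\le y(\tau)-\big(\psi(\tau)+c\delta_i^k\big)v .
$$

When the bracket is positive, the right side is at most $y\big(\tau-\frac12(\psi(\tau)+c\delta_i^k)\big)$.

We may start from $\tau=\tau_0$, because $\hat y_j\le y_j\to0$. Each step lowers $\tau$ by at least $c(|\tau|^k+\delta_i^k)$ as long as $\tau\ge-c'\delta_i$, for a small $c'>0$. If $k$ is even, this remains true down to $-\tau_0$.

The range $|\tau|\le\delta_i$ takes $O(\delta_i^{1-k})$ steps, and each dyadic range $r\le|\tau|\le2r$ takes $O(r^{1-k})$ steps. The total is $O(\delta_i^{1-k})$, which is $O(L)$ by (18). The resulting bound persists because the orbit is nonincreasing. This completes the induction.

Since $k_d$ is even, on $B$ we obtain $\hat y_j\le y(-\tau_0)\le-\tau_0v/2$ for all $j\ge CL$. By (17), there is $t_0>0$ with $P_\ell-P_\ell(1-\delta)\ge t_0$ for all $\ell\ge CL$. Rescaling $L$ and $\Lambda$ by constants proves (c). ∎

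## References

[1] E. Aghazadeh and H. Pishro-Nik, "On the reliability of networks of AI agents: Density evolution, stopping sets, and architecture optimization," arXiv:2606.18121, 2026.

[2] M. Luby, M. Mitzenmacher, M. A. Shokrollahi, and D. Spielman, "Efficient erasure correcting codes," *IEEE Trans. Inf. Theory*, vol. 47, 2001.

[3] T. Richardson and R. Urbanke, "The capacity of low-density parity-check codes under message-passing decoding," *IEEE Trans. Inf. Theory*, vol. 47, 2001.

[4] S. B. Korada and R. Urbanke, "Exchange of limits: Why iterative decoding works," arXiv:0802.1327.

[5] O. Cooley, J. Lee, and J. B. Ravelomanana, "Warning Propagation: Stability and subcriticality," arXiv:2111.15577.

[6] S. Janson and M. J. Luczak, "A simple solution to the $k$-core problem," *Random Structures Algorithms*, vol. 30, 2007.

[7] A. Amraoui, A. Montanari, T. Richardson, and R. Urbanke, "Finite-length scaling for iteratively decoded LDPC ensembles," arXiv:cs/0406050.

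[8] P. Gao and M. Molloy, "The stripping process can be slow: Part I," arXiv:1501.02695.

[9] P. Gao, "The stripping process can be slow: Part II," arXiv:1505.02804.

[10] J. Foster and P. Ney, "Decomposable critical multi-type branching processes," *Sankhyā Ser. A*, vol. 38, 1976.

[11] J. Esparza, S. Kiefer, and M. Luttenberger, "Computing the least fixed point of positive polynomial systems," arXiv:1001.0340.

[12] A. Stewart, K. Etessami, and M. Yannakakis, "Upper bounds for Newton's method on monotone polynomial systems, and P-time model checking of probabilistic one-counter automata," arXiv:1302.3741.

[13] J. Kiefer and J. Wolfowitz, "On the deviations of the empiric distribution function of vector chance variables," *Trans. Amer. Math. Soc.*, vol. 87, 1958.

[14] T. E. Harris, *The Theory of Branching Processes*. Springer, 1963.

[15] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.
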